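# SHIFTS SUFFICE: A SHORT PROOF OF THE POFORMER SIMULATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simulation theorem for PoFormer says that a looped Transformer with pointer heads can follow any finite-state P-RASP program on a finite address range, for a prescribed time and to a prescribed accuracy. Its original proof constructs reads, shifts, jumps, and state updates separately, imports preprocessing from C-RASP, and composes the approximations. We give a self-contained proof with one lemma: a single layer can run, indefinitely, a finite automaton whose heads only shift. On a finite range, such an automaton can remember its input. It then knows the destination of every jump and can shift there. The proof needs no margin hypothesis, covers arbitrary preprocessing and jump predicates, and gives one network for all time horizons. Remembering the input is expensive, so we also show how the same argument recovers a network size independent of the range for content-only jumps with margins.

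## 1 INTRODUCTION

A simulation theorem turns programs in a symbolic language into weights for a neural architecture. Wang, Chang, and Hahn (2026) prove one for PoFormer, a looped Transformer whose attention heads carry addresses from one step to the next. Their language, P-RASP, has a finite controller and finitely many pointers into a read-only memory. A pointer can shift by an offset or jump to the unique cell satisfying a predicate. Their Theorem 4.4 provides a sufficiently large PoFormer that reproduces the program's states, addresses, and outputs within $\epsilon$ for $T$ steps. It assumes a finite range on which the rotary encoding distinguishes displacements, and unique attention targets with positive margins.

The existing proof follows the syntax of the language, with one construction for each kind of instruction. Jumps take the most work, because positional rotations perturb the content scores that select the target.

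We avoid that work by simplifying the program before building the network. A jump from $p$ to $p'$ is a shift by $p'-p$. On a finite range, a finite controller can hold enough information to know this difference. Every position can then have the same attention key, and content matching disappears from the proof.

This observation leads to three contributions:

- We prove the full simulation theorem from one lemma about shifts, without invoking any external simulation or approximation theorem.
- We remove the margin hypothesis and the dependence on $T$. The error analysis is a single invariant preserved by each layer.
- In an optional supplement, we show that the same argument gives the compact networks of the original approach when content scores with suitable margins are available.

## 2 BACKGROUND

**Simulation of P-RASP** The only earlier proof we know is that of Wang et al. (2026). Our comparisons and numbering refer to the conference-submission text and its Appendix C. The arXiv version states the same Theorem 4.4.

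**Positional Heads with RoPE** With rotary position embeddings (RoPE; Su et al., 2024), a constant key and a rotated copy of it as the query select a relative offset. Barbero et al. (2024, Theorem 5.3) use this construction, and related offset heads appear in Jerad et al. (2026) and Chen et al. (2026, Lemma H.6). Wang et al. (2026, Lemma C.3) apply it to pointers with state-dependent offsets. We use the same head and rederive what we need.

**Stable Discrete Computation** Sharpening softmax and correcting its error with a feed-forward network is standard (Giannou et al., 2023; Yang et al., 2024; Yang et al., 2025, Section 5.7). Keeping a recurrent network near the codes of an automaton for all time goes back at least to Omlin and Giles (1996). Our lookup table uses the projection onto a line familiar from Zhang et al. (2017). Reading the input length by uniform attention is also standard (Yang et al., 2025, Section 3.4).

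**Finite Automata** Our intermediate model is a variant of the two-way multihead automaton (Ibarra, 1973). Storing a bounded input in a finite control is the folklore reason that finite languages are regular. Our contribution is to use this reduction to eliminate all P-RASP addressing operations except the shift.

## 3 METHODOLOGY

### 3.1 OVERVIEW

The proof has two translations:

$$\text{P-RASP program}\ \longrightarrow\ \text{shift automaton}\ \longrightarrow\ \text{PoFormer}.$$

The first is exact and involves no neural network. The second handles one kind of move and involves no P-RASP syntax.

Fix a finite alphabet $\Sigma$ and a bound $n$ on the address range. An input is a word $x\in\Sigma^L$ with $1\le L\le n$, followed by a distinguished controller token $x_{L+1}=\texttt{<bot>}$. We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_a$ for the one-hot vector of $a$. Distances use the maximum norm unless marked otherwise.

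### 3.2 Pointer Attention

We recall the architecture. Each token has a vector $X_j$, initially its embedding. Each pointer head $h$ also holds a real address $\hat p_h$ for the controller, initially $L+1$. Let $R_d$ rotate the $m$-th coordinate plane through the angle $\theta_m d$. At temperature $\tau$, the head computes

$$a_j=\operatorname*{softmax}_{j\in[L+1]}\Big(\tau^{-1}(W^Q_hX_{L+1})^\top R_{j-\hat p_h}W^K_hX_j\Big),\qquad z_h=\sum_j a_jW^V_hX_j,\qquad \hat p_h\leftarrow\sum_j a_j\,j. \tag{1}$$

The usual dimension factor is absorbed into $W^Q_h$, and $\tau$ can be absorbed in the same way. The pointer may instead be updated to $\arg\max_j a_j$. Our results hold for both updates. A normal head uses the fixed address $L+1$ in place of $\hat p_h$.

A layer adds a linear image of the head outputs to the controller and then applies a residual MLP. One loop step consists of $N$ layers, and the controller and its pointers carry over between steps. The prefix tokens pass through the layers once, after which their vectors are frozen. The output distribution is $\operatorname{softmax}(W_UX_{L+1})$. As in the original expressivity analysis, normalization is omitted.

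The range is *RoPE-distinguishable* if

$$R_d\ne I\qquad\text{for every integer } d \text{ with } 0<|d|\le n. \tag{2}$$

Adding coordinate planes to a head preserves this condition. Standard RoPE has $\theta_1=1$, so it satisfies (2) for every $n$ because $\pi$ is irrational.

### 3.3 Shift Automata

A *shift automaton* has a finite state set $Q$, an initial state $c_0$, and $H$ heads starting at $L+1$. It is specified by offset functions $\Delta_h:Q\to\mathbb Z$ and a transition function $\delta$. One move takes the configuration $(c,\mathbf p)$ to $(c',\mathbf p')$, where

$$p'_h=p_h+\Delta_h(c),\qquad c'=\delta\big(c,\;x_{p'_1},\dots,x_{p'_H},\;L\big). \tag{3}$$

The heads must stay in $[L+1]$ on every input of length at most $n$. Allowing $\delta$ to see $L$ saves us from assuming a left endmarker.

## 4 P-RASP AND ITS SIMULATION BY SHIFTS

### 4.1 P-RASP

A P-RASP program preprocesses $x$ into a static memory, an initial state, and $H\ge1$ initial addresses. Each step reads the addressed cells, emits a symbol, updates the state, and moves the pointers by finite compositions of shifts and jumps. A jump predicate may depend on the state, the current pointer, and the content and address of the candidate cell.

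The memory is a function of $x$, and each step is deterministic. Every finite-state P-RASP program is therefore an instance of the following definition.

**Definition 4.1** (Pointer program)**.** *A pointer program has a finite state set $\mathcal S$, a finite output alphabet $\Gamma$, and two functions $\mathrm{Init}$ and $\mathrm{Step}$. Its run on $x$ is*

$$(s_0,\mathbf p_0)=\mathrm{Init}(x),\qquad (s_t,\mathbf p_t,y_t)=\mathrm{Step}(x,s_{t-1},\mathbf p_{t-1})\quad(t\ge1), \tag{4}$$

*where $s_t\in\mathcal S$, $\mathbf p_t\in[L+1]^H$, and $y_t\in\Gamma$.*

If the P-RASP program halts or its next step is undefined, we let $\mathrm{Step}$ keep the state and addresses unchanged. Steps without an emission receive an arbitrary fixed output symbol.

### 4.2 Expressivity of PoFormer

Throughout, we assume (2). The MLPs may be ReLU networks with one hidden layer. They may also come from any family with the universal approximation property, which is the hypothesis of Wang et al. (2026, Lemma C.5).

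**Lemma 4.2** (One layer per move)**.** *Fix a shift automaton with $H$ heads, linearly independent codes $E(c)$ for its states, and $\epsilon>0$. There are token embeddings and a PoFormer layer, with $H$ pointer heads and one normal head, that have the following property. On every input of length at most $n$ and for every $i\ge0$, let $(c,\mathbf p)$ be the configuration after $i$ moves. After $i$ applications of the layer, a fixed block of the controller is within $\epsilon$ of $E(c)$, and $\hat{\mathbf p}$ is within $\epsilon$ of $\mathbf p$.*

**Theorem 4.3** (Simulation of P-RASP)**.** *Fix a pointer program, a vector encoding $e$ of its states, and $\epsilon>0$. There is a PoFormer with $n+2$ identical layers such that, on every input of length at most $n$ and at the end of every loop step $t\ge1$:*

1. *a fixed block of the controller is within $\epsilon$ of $e(s_t)$;*
2. *the pointers are within $\epsilon$ of $\mathbf p_t$;*
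3. *the output distribution gives $y_t$ probability at least $1-\epsilon$.*

*The first two conclusions hold for $(s_0,\mathbf p_0)$ after layer $n+1$ of the first loop step.*

Restricting to $t\le T$ gives Theorem 4.4 of Wang et al. (2026). That theorem places no bound on network size, and our simulator has width exponential in $n$. The original constructions for individual instructions are small, however, and the next result recovers this feature.

**Corollary 4.4** (Compact simulation)**.** *Suppose a P-RASP program uses its input as its memory and starts in a fixed state with its pointers at $L+1$. Suppose its jump predicates depend only on state and content and satisfy the margin condition of Appendix C. Then conclusions 1–3 hold for a ReLU PoFormer whose depth and number of parameters depend only on the program and the head dimension.*

Appendix B contains the complete proof of the lemma and the theorem. Appendix C proves the corollary, which the theorem does not use.

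## 5 CONCLUSION

On a finite address range, the simulation theorem requires only the ability to shift a pointer and consult a finite table. Both operations tolerate small errors in their inputs and can be made as accurate as desired. One layer can therefore repeat them for arbitrarily many steps.

## A Discussion and Limitations

**Relation to the original proof** The table shows what replaces each part of the earlier argument. Lemma numbers in the middle column are those of Wang et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Shift | Cosine scores (Lemma C.3) | The same scores, Equation (5) |
| Read | Separate construction (Lemma C.2) | Part of every shift |
| Jump | Content margins and a spectral-norm perturbation bound (Lemma C.4) | A shift by $p'-p$ |
| Preprocessing | Appeal to C-RASP | A function of the stored input |
| State update | Multivariate polynomial interpolation, then universal approximation (Lemma C.5) | A piecewise linear function of one variable |
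| Iteration | Composition of approximations over a fixed horizon | One invariant for all time |

**Relation to the original hypotheses** The earlier read and shift lemmas assume a pointer exactly aligned with a cell, whereas a soft update aligns it only approximately. Our invariant covers approximate alignment. The earlier jump lemma treats content-only predicates. Our reduction also covers the address-dependent predicates and tie-breaking rules that the language permits.

**Limitations** The general construction gains its simplicity by spending width and depth. It shows that the theorem, stated without a size bound, follows from the finiteness of the range. The weights depend on $n$, even in Corollary 4.4. Like the original result, ours gives no guarantee about learning or about inputs beyond that range.

## B Constructive Proofs

### B.1 Assumptions

We use the finite range and the non-aliasing condition (2), both assumed in Appendix C.1 of Wang et al. (2026). We do not use their separability or margin assumptions. For ReLU MLPs the construction is direct. If another MLP family is prescribed, its assumed universal approximation property means that it approximates any continuous function uniformly on any compact set.

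### B.2 One Layer per Move

*Proof of Lemma 4.2.* Embed each token $a$ as $(\mathbf 1_a,E(c_0),0)$. The first block is never overwritten, and keys and values read only that block. They can thus be arbitrary functions of the token, and the other coordinates of the prefix play no role. Call the controller's remaining coordinates $w$. They consist of a state block and scratch space for the head outputs.

Say that the network is *$\eta$-close* to $(c,\mathbf p)$ if $w$ is within $\eta$ of $(E(c),0)$ and $\hat{\mathbf p}$ is within $\eta$ of $\mathbf p$. It starts $0$-close to the initial configuration. It suffices to build a layer that preserves $\eta$-closeness across one move, for some $0<\eta\le\epsilon$.

**Attention.** Let $u=(1,0,1,0,\dots,1,0)$. In pointer head $h$, give position $j$ the key $u$ and the value $\mathbf 1_{x_j}$. By linear independence, we can choose the query map to send each $E(c)$ to $R_{\Delta_h(c)}u$. When the network is $0$-close to $(c,\mathbf p)$, position $j$ has score

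$$\big(R_{\Delta_h(c)}u\big)^\top R_{j-p_h}u=\sum_m\cos\big(\theta_m(j-p'_h)\big). \tag{5}$$

By (2), all the cosines equal $1$ only when $j=p'_h$. Hence the destination $p'_h$ is the unique maximizer.

Scores are continuous in $w$ and $\hat{\mathbf p}$, and there are finitely many inputs and reachable configurations. So there are $\eta_0,\gamma>0$ such that each destination leads every other position by at least $\gamma$ whenever the network is $\eta$-close with $\eta\le\eta_0$. The other positions then have total attention weight at most

$$\mu=n\exp(-\gamma/\tau).$$

The new pointer is thus within $n\mu$ of $p'_h$, and equals $p'_h$ under the argmax update. The head's output is within $\mu$ of $\mathbf 1_{x_{p'_h}}$.

Give the normal head a zero query, value $1$ at $\texttt{<bot>}$, and value $0$ elsewhere. Its output is $1/(L+1)$. Adding all head outputs to the scratch space leaves $w$ within $\eta+\mu$ of

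$$v=\Big(E(c),\ \mathbf 1_{x_{p'_1}},\dots,\mathbf 1_{x_{p'_H}},\ \tfrac1{L+1}\Big). \tag{6}$$

**Lookup.** The vectors (6) form a finite set $V$, and by (3) each determines the next state $c'$. Choose a linear functional $\lambda$ that is injective on $V$. This only requires avoiding finitely many hyperplanes. Define a function $g$ of one real variable to equal the corresponding $(E(c'),0)$ on a small interval around each $\lambda(v)$. Extend it linearly between consecutive intervals and constantly beyond the outermost ones.

Set $F(w)=g(\lambda(w))-w$. For some $\rho>0$ and every $v\in V$,

$$\|w-v\|\le\rho\quad\Longrightarrow\quad w+F(w)=(E(c'),0). \tag{7}$$

The function $F$ is a ReLU network with one hidden layer. Indeed, $g(\xi)$ is a constant plus a vector multiple of $\mathrm{ReLU}(\xi-b)$ for each breakpoint $b$, and $w=\mathrm{ReLU}(w)-\mathrm{ReLU}(-w)$.

**Induction.** Put $\eta=\min\{\epsilon,\eta_0,\rho/2\}$. Use $F$ as the MLP. If another family is prescribed, use a member within $\eta$ of $F$ on the finitely many closed balls in (7). Finally, choose $\tau$ so small that $n\mu\le\eta$, which is possible because $\gamma$ and $\eta$ do not depend on $\tau$.

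The new pointers are within $\eta$ of $\mathbf p'$. Since $\eta+\mu\le\rho$, (7) shows that the MLP leaves $w$ within $\eta$ of $(E(c'),0)$. The network is therefore $\eta$-close to $(c',\mathbf p')$. □

### B.3 Proof of the Simulation Theorem

*Proof of Theorem 4.3.* Let $N=n+2$. We build a shift automaton that counts its moves modulo $N$ and runs in three phases.

1. **Read.** On moves $1,\dots,L$, shift every head by $-1$ and record the symbol reached. The automaton stores $L$ on its first move, so it knows when to stop. Its state now contains $x$, and all heads are at position $1$.
2. **Initialize.** On move $L+1$, store $(s,\mathbf p)=\mathrm{Init}(x)$ and shift head $h$ by $p_h-1$.
3. **Run.** On moves $N,2N,3N,\dots$, let $(s',\mathbf p',y)=\mathrm{Step}(x,s,\mathbf p)$. Shift head $h$ by $p'_h-p_h$, and replace the stored state, addresses, and output by $(s',\mathbf p',y)$. On all other moves, shift by $0$.

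The automaton's state consists of the phase, the counter, $L$, a word of length at most $n$, and $(s,\mathbf p,y)$. There are finitely many such states, every offset is a function of the current state, and the heads stay in $[L+1]$. Initialization is complete by move $n+1<N$. By induction on $t$, after move $tN$ the heads are at $\mathbf p_t$ and the state contains $s_t$ and $y_t$.

Encode an automaton state $c$ containing $s$ and $y$ by

$$E(c)=(\mathbf 1_c,\ e(s),\ \mathbf 1_y),$$

with zeros for entries not yet defined. The first block makes these codes linearly independent. Apply Lemma 4.2 with accuracy $\min\{\epsilon,1/4\}$, and let one loop step consist of $N$ copies of the resulting layer. This proves conclusions 1 and 2, including the claim about $(s_0,\mathbf p_0)$.

For conclusion 3, take the output logits to be $\beta$ times the block holding $\mathbf 1_y$. The correct logit leads every other by at least $\beta/2$. The wrong symbols therefore have total probability at most $|\Gamma|\exp(-\beta/2)$, which is at most $\epsilon$ for large $\beta$. □

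## C Compact Simulation under Margins

**Margin condition** Allocate disjoint groups of rotary planes: one for shifts, satisfying (2), and one for each jump predicate $\phi$. Write $R^\phi_d$ for the rotation on the group of $\phi$. We require vectors $q_\phi(s)$ and $k_\phi(a)$ on that group with the following property. Whenever the jump is executed in state $s$, the score $q_\phi(s)^\top k_\phi(x_j)$ at its target exceeds the score at every other $j\in[L+1]$ by more than $2\kappa$, where

$$\kappa=\|q_\phi(s)\|_2\ \max_j\|k_\phi(x_j)\|_2\ \max_{|d|\le n}\|R^\phi_d-I\|_2 .$$

This is condition (82) of Wang et al. (2026), imposed on all positions visible to the controller.

*Proof of Corollary 4.4.* Give token $a$ the key that equals $u$ on the shift group and $k_\phi(a)$ on the group of each $\phi$. A shift uses its previous query on the shift group, and a jump uses $q_\phi(s)$ on the group of $\phi$. Each query is zero elsewhere.

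By Cauchy–Schwarz, rotation changes each jump score by at most $\kappa$, so the target remains the unique maximizer. Unique maximization was the only property of (5) used in Appendix B.2. Lemma 4.2 therefore also holds for automata whose states may prescribe these jumps.

Such an automaton can execute each program step directly. It shifts by $0$ to read, performs the pointer instructions one per move, and pads the step with zero shifts to a fixed number $N$ of moves. The last move records the new state and output. It stores only the program state, the latest output, a counter modulo $N$, and the symbols read during the current step.

This automaton never consults $L$, so we drop the normal head and the last coordinate of (6). Now $N$, $|Q|$, $|V|$, and $\dim w$ are bounded in terms of the program and its state encoding, and the MLP has at most $2|V|+2\dim w$ hidden units. Encode the states and decode the outputs as in Appendix B.3. □
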